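# A short proof of finite convergence for L-shaped decomposition with bounded integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carøe and Tind extended the L-shaped method to two-stage stochastic programs with pure integer recourse. They stated that it converges finitely if there are finitely many scenarios, the second stage solutions are uniformly bounded, and the subproblems are solved by Gomory's fractional algorithm or by branch-and-bound. We derive both statements from one application of Dickson's lemma, without counting cutting planes, bases or trees. We use two conventions: right-hand sides are rounded up, and the bound on the second stage solutions is imposed in the subproblems. These supply the hypotheses of Gomory's termination theorem, and the branch-and-bound statement is false if either is simply omitted. For termination we also assume that the program is not unbounded, that the master problems can be solved, and that unbounded master problems return points improving on the upper bound by a fixed margin.

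*Keywords:* Stochastic programming; Integer recourse; Benders decomposition; Dickson's lemma

## 1. Introduction

In a two-stage stochastic program one decision is taken before the data are known, and a second one, the recourse, is taken afterwards. The L-shaped method [1] solves such a program by building up a lower approximation of the expected recourse cost, one cut at a time. With integer recourse this cost is discontinuous, and it is less clear that finitely many cuts suffice. Laporte and Louveaux [2] treated binary first stage variables. Carøe and Tind [3], building on [4], admitted continuous first stage variables by taking nonlinear dual price functions as cuts.

The main results of [3], Theorems 4.1 and 5.1, assert finite convergence for finitely many scenarios and uniformly bounded second stage solutions. Both proofs count the price functions that can occur. For Gomory's algorithm, the count rests on a bound for the number of cutting planes that is uniform in the right-hand side [5, Theorem II.4.3.8], followed by an enumeration of source rows and dual bases. For branch-and-bound, it rests on an enumeration of trees. A shorter argument is known when the first stage has finitely many solutions, for then some iterate must recur; see [6] and [7, Theorem 1]. That argument does not reach continuous first stage variables. A general convergence theory is given in [8], and branch-and-bound price functions are applied to mixed-integer recourse in [9].

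Our proof compares two iterates. In an infinite run, Dickson's lemma [10] yields two iterates with the same recourse cost, such that the rounded and truncated right-hand sides of the later one dominate those of the earlier one. Price functions are nondecreasing, so the earlier cut is already exact at the later iterate. This handles both solvers and both kinds of cuts at once. The first stage may be continuous and unbounded, and the recourse need not be complete.

The ingredients are known. The dependence of the recourse cost on the rounded right-hand side alone underlies the algorithms of [11,12]. Lower bounds obtained from monotonicity occur in [3, Remark 3.8]. Dickson's lemma and its extensions are used for test sets of stochastic integer programs in [13]. The price functions are those of Wolsey [14]. We have not seen these ingredients combined to prove the present theorems.

The statements in [3] have to be made precise before they can be proved. We round the right-hand sides and impose the assumed bound in the subproblems, and we show that the branch-and-bound theorem fails if either step is omitted. For termination we exclude unbounded programs and tighten the rule for unbounded master problems. As in [3], the master problems are assumed to be solvable.

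Section 2 describes the problem and its price functions, and Section 3 contains the convergence proof. Sections 4 and 5 check its hypothesis for cutting planes and for branch-and-bound. Section 6 comments on the scope of the result.

## 2. Integer recourse and price functions

The problem is

$$\zeta=\inf\{cx+Q(x)\mid x\in X\},\qquad Q(x)=\sum_{j=1}^r p^j\,\Phi(d^j(x)),\tag{2.1}$$

where $d^j(x)=h(\xi^j)-T(\xi^j)x\in\mathbb R^{m_2}$ and

$$\Phi(d)=\min\{qy\mid Wy\ge d,\ y\in\mathbb Z_+^{n_2}\},\qquad \min\emptyset=+\infty .$$

The set $X\subseteq\mathbb R^{n_1}$ is arbitrary. The data $W$ and $q$ are rational, and we scale them to be integral. We write $e$ for a vector of ones and $W_i$ for the $i$th row of $W$. Vectors are rounded and compared componentwise. The following two assumptions, labelled as in [3], are in force throughout.

**(A1)** There are finitely many scenarios $\xi^1,\dots,\xi^r$, with probabilities $p^j>0$.

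**(A3)** For some $a\in\mathbb Z_+$, every feasible solution of every second stage problem with $x\in X$ lies in $P=\{y\in\mathbb R_+^{n_2}\mid ey\le a\}$.

The dual feasibility assumption (A2) of [3] is not needed. Put $Y=P\cap\mathbb Z^{n_2}$. Since $Y$ is finite, $Q$ takes only finitely many values on $X$, possibly including $+\infty$.

**Definition 2.1.** Let $d^*=d^j(x^*)$ with $x^*\in X$. A nondecreasing function $F:\mathbb R^{m_2}\to\mathbb R$ is a *price function for $d^*$* if either

(i) $F(d^*)=\Phi(d^*)<\infty$ and $F(Wy)\le qy$ for all $y\in Y$, or

(ii) $\Phi(d^*)=\infty$, $F(d^*)>0$ and $F(Wy)\le0$ for all $y\in Y$.

This covers the real-valued optimal dual solutions and dual rays of [3]. In case (i) the function comes from the second stage problem. In case (ii) it comes from the Phase I problem of minimizing $et$ subject to $Wy+t\ge d^*$. We adopt two conventions, neither of which changes the feasible set of a second stage problem.

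**(C1)** The functions produced by the solver are evaluated at $\lceil d\rceil$.

**(C2)** The bound $ey\le a$ is a constraint of every subproblem, and it receives no artificial variable in any Phase I problem.

Both subproblems then have the form

$$v=\min\{gz\mid Uz\ge d^*,\ z\in Z,\ z\text{ integer}\}.\tag{2.2}$$

In case (i), $z=y$, $U=W$, $g=q$, $Z=P$ and $v=\Phi(d^*)$. In case (ii), $z=(y,t)$, $U=(W,I)$, $g=(0,e)$, $Z=P\times\mathbb R_+^{m_2}$ and $0<v<\infty$. A nondecreasing $F$ is a price function as soon as

$$F(d^*)\ge v\quad\text{and}\quad F(Uz)\le gz\ \text{ for all integer }z\in Z.\tag{2.3}$$

Indeed, an optimal $z$ gives $F(d^*)\le F(Uz)\le v$, and in case (ii) we may put $t=0$.

Fix a positive integer $M$ such that $W_iy>-M$ for all $y\in P$ and all $i$, and define

$$\rho(d)_i=\max\{\lceil d_i\rceil,-M\}.$$

Call row $i$ *idle* for $d^*$ if $d_i^*\le-M$. An idle row is never active, because

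$$U_iz\ge W_iy>-M\ge\lceil d_i^*\rceil\quad\text{for all }z\in Z.\tag{2.4}$$

**Definition 2.2.** A price function $F$ for $d^*$ is *stable* if $\rho(d)\ge\rho(d^*)$ implies $F(d)\ge F(d^*)$.

**Lemma 2.3.** *A price function for $d^*$ is stable if it is a nondecreasing function of the numbers $\lceil d_i\rceil$ with $i$ not idle.*

**Proof.** If $i$ is not idle, then $\rho(d)_i\ge\rho(d^*)_i=\lceil d^*_i\rceil>-M$ forces $\lceil d_i\rceil\ge\lceil d_i^*\rceil$. □

**Lemma 2.4** (Dickson [10]). *If a sequence $s^1,s^2,\dots$ in $\mathbb Z^k$ is bounded below, then $s^m\le s^n$ for some $m<n$.*

**Proof.** A sequence of integers that is bounded below has an infinite nondecreasing subsequence: take a smallest term, then a smallest term after it, and so on. Do this for each coordinate in turn. □

## 3. Convergence of generalized L-shaped decomposition

Let $x^*\in X$, and let $F^j$ denote a price function for $d^j(x^*)$. If $Q(x^*)=\infty$, the method generates the *feasibility cuts*

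$$F^j(d^j(x))\le0\quad\text{for those }j\text{ with }\Phi(d^j(x^*))=\infty .$$

Otherwise it generates the *optimality cut*

$$\theta\ge\sum_{j=1}^r p^jF^j(d^j(x)).$$

Every pair $(x,\theta)\in X\times\mathbb R$ with $\theta\ge Q(x)$ satisfies these cuts. Indeed, an optimal recourse $y^j$ at $x$ lies in $Y$, and $F^j(d^j(x))\le F^j(Wy^j)$, which is at most $0$ or $qy^j$, respectively.

**Definition 3.1.** A pair $(x,\theta)\in X\times\mathbb R$ is *spurious* for a finite set of cuts if it satisfies them although $\theta<Q(x)$. The set is *valid* if it has no spurious pair.

Equivalently, the feasibility cuts describe $\{x\in X\mid Q(x)<\infty\}$ exactly, and on this set the optimality cuts imply $\theta\ge Q(x)$. This is the notion of validity in [2,3].

The master problem, or *current problem*, is to minimize $cx+\theta$ over $X\times\mathbb R$ subject to the cuts generated so far. As in [3], we assume that it can be solved: it is found to be infeasible or unbounded, or an optimal solution is returned.

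**Algorithm 1**

*Step 0:* Start with no cuts, $\overline\zeta=+\infty$ and $n=1$.

*Step 1:* Let $\underline\zeta\in[-\infty,+\infty]$ be the value of the current problem. If $\underline\zeta\ge\overline\zeta$, stop. Otherwise let $(x^n,\theta^n)$ be an optimal solution or, if $\underline\zeta=-\infty$, a feasible solution with $cx^n+\theta^n\le\overline\zeta-1$.

*Step 2:* Add the cuts generated at $x^n$ and replace $\overline\zeta$ by $\min\{\overline\zeta,\ cx^n+Q(x^n)\}$. Increase $n$ by one and go to Step 1.

**Theorem 3.2.** *Assume* (A1) *and* (A3)*, and suppose that all price functions used are stable.*

(a) *Let $(x^n,\theta^n)$ be a sequence in $X\times\mathbb R$ in which each pair satisfies the cuts generated at its predecessors. Then $\theta^n<Q(x^n)$ for only finitely many $n$. In particular, generating cuts at spurious pairs, chosen in any way, produces a valid set in finitely many steps.*

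(b) *Suppose the current problems can be solved. If $\zeta>-\infty$, Algorithm* 1 *stops after finitely many iterations. At that point either $\overline\zeta=+\infty$ and* (2.1) *is infeasible, or the best iterate is optimal. If $\zeta=-\infty$, then $\overline\zeta\to-\infty$.*

**Proof.** (a) Suppose that $\theta^n<Q(x^n)$ for infinitely many $n$. Since $Q$ takes finitely many values, infinitely many of these indices share the same value of $Q(x^n)$. Apply Lemma 2.4 to their vectors $(\rho(d^1(x^n)),\dots,\rho(d^r(x^n)))$. We obtain two such indices $m<n$ with

$$Q(x^m)=Q(x^n)\quad\text{and}\quad\rho(d^j(x^m))\le\rho(d^j(x^n))\ \text{ for all }j.$$

By stability, the functions generated at $x^m$ satisfy $F^j(d^j(x^n))\ge F^j(d^j(x^m))$. If $Q(x^m)=\infty$, then $x^n$ violates the feasibility cuts generated at $x^m$. Otherwise the optimality cut gives

$$\theta^n\ge\sum_j p^jF^j(d^j(x^n))\ge\sum_j p^jF^j(d^j(x^m))=Q(x^m)=Q(x^n).$$

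Either case is a contradiction.

(b) We always have $\underline\zeta\le\zeta\le\overline\zeta$. Hence if the algorithm stops, then $\zeta=\overline\zeta>-\infty$, and its answer is correct.

Suppose it never stops. By (a), all late iterations have $\theta^n\ge Q(x^n)$, so they end with $\overline\zeta\le cx^n+\theta^n$. If such a pair were optimal in its current problem, the next Step 1 would stop, because $\underline\zeta$ never decreases. Thus all late current problems are unbounded, and $\overline\zeta$ is finite and falls by at least one in each late iteration. So $\overline\zeta\to-\infty$ and $\zeta=-\infty$. □

**Remark 3.3.** The algorithm may reach an optimum before its cuts form a valid set, so the assertion about valid sets in [3] has to be read as in (a). For an unbounded current problem, [3] asks only that $cx^n+\theta^n<\overline\zeta$. Part (a) covers that rule too, but termination needs a margin. Take $X=\mathbb R_+$, $c=-1$, $q=0$ and the second stage constraints $x\le y\le1$. Then $\zeta=-1$, yet the weaker rule permits the endless sequence $(1-1/n,0)$, with the cut $\theta\ge0$ each time.

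**Remark 3.4.** Any price function $F$ can be made stable by replacing it with $F\circ\rho$. This is again a price function, since $\rho$ is nondecreasing, $\rho(d)\ge d$, and $\rho(Wy)=Wy$ for $y\in Y$. Moreover, if the $d^j$ are bounded below on $X$, for instance if $X$ is bounded, we can choose $M$ so large that no row is ever idle. Rounding alone then gives stability, whatever the solver, and (C2) is not needed for it.

## 4. Gomory cutting planes

Gomory's fractional algorithm requires integral data, so it is applied to (2.2) with right-hand side $\lceil d^*\rceil$. It maintains a linear program $\min\{gz\mid Cz\ge\gamma,\ z\ge0\}$, whose initial rows are $Uz\ge\lceil d^*\rceil$ and $-ey\ge-a$. While the optimal basic solution is fractional, it adds a row

$$\lceil\lambda C\rceil z\ge\lceil\lambda\gamma\rceil,\tag{4.1}$$

where $\lambda$ consists of the fractional parts of the coefficients of the slack variables in a source row of the tableau, or in an integer multiple of it [5, Section II.4.3]. Thus $\lambda\ge0$, and $\lambda$ vanishes on inactive rows, whose slacks are basic.

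For the method to be defined, each call of the algorithm must stop. Gomory [15] proved that the lexicographic version stops on every integer program with integral data and a bounded linear relaxation. By (C2) this applies to (2.2), since in Phase I a row $et\le v+1$ would bound the relaxation without ever becoming active. We use no estimate of the length of a call.

Attach a function $R_k(d)$ to each row $k$, and let $R$ be the vector of these functions. The $i$th row of $U$ gets $\lceil d_i\rceil$, the bound gets the constant $-a$, and the row (4.1) gets $\lceil\lambda R(d)\rceil$. With $u\ge0$ an optimal dual solution of the last linear program, put

$$F(d)=uR(d).\tag{4.2}$$

This is the function (4.4)–(4.5) of [3] under (C1) and (C2).

**Theorem 4.1.** *Assume* (A1) *and* (A3)*. Let the subproblems be solved, under* (C1) *and* (C2)*, by any version of Gomory's fractional algorithm that stops on each of them. Then the functions* (4.2) *are stable price functions, and conclusions* (a) *and* (b) *of Theorem* 3.2 *hold.*

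**Proof.** By induction on $k$, each $R_k$ is a nondecreasing function of $\lceil d\rceil$, with $R_k(d^*)=\gamma_k$ and $R_k(Uz)\le C_kz$ for all integer $z\in Z$. For the row (4.1), the last property follows from $\lambda R(Uz)\le\lambda Cz\le\lceil\lambda C\rceil z$, since the right-hand side is an integer. Hence $F(Uz)\le uCz\le gz$ and $F(d^*)=u\gamma=v$, which gives (2.3).

By (2.4), an idle row has multiplier zero in every $\lambda$ and, by complementary slackness, in $u$. So $F$ does not depend on the idle coordinates, and Lemma 2.3 applies. □

## 5. Branch-and-bound

Now let (2.2) be solved by branch-and-bound with linear programming bounds. Each terminal node $\ell$ has a polyhedron $Z_\ell=\{z\ge0\mid B_\ell z\ge b_\ell\}$, obtained from $Z$ by integer bounds on the variables. Empty ones are discarded, and the others cover the integer points of $Z$. The linear program at the node is $\min\{gz\mid Uz\ge d^*,\ z\in Z_\ell\}$. Any feasible solution $(u,w)\ge0$ of its dual gives a nondecreasing function $f_\ell(d)=ud+wb_\ell$ with

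$$f_\ell(Uz)\le gz\quad\text{for all }z\in Z_\ell.\tag{5.1}$$

We choose $(u,w)$ as in [3,14].

- At a feasible terminal node we take an optimal dual solution. Then $f_\ell(d^*)\ge v$, because the node was fathomed by its bound or by integrality.
- At an infeasible node, let $(u',w')$ be an optimal dual solution of the linear Phase I problem $\min\{es\mid Uz+s\ge d^*,\ z\in Z_\ell,\ s\ge0\}$. It is a dual ray with $u'd^*+w'b_\ell>0$. We add $\lambda(u',w')$ to a dual feasible solution that was optimal at an earlier node, such as the parent. Here $\lambda\ge0$ is any number large enough that $f_\ell(d^*)\ge v$.

Put

$$F(d)=\min_\ell f_\ell(\lceil d\rceil).\tag{5.2}$$

This is the function (5.3) of [3] under (C1) and (C2).

**Theorem 5.1.** *Assume* (A1) *and* (A3)*. Let the subproblems be solved, under* (C1) *and* (C2)*, by a branch-and-bound algorithm that stops on each of them. Then the functions* (5.2) *are stable price functions, and conclusions* (a) *and* (b) *of Theorem* 3.2 *hold.*

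**Proof.** An integer $z\in Z$ lies in some $Z_\ell$, and $Uz$ is integral, so $F(Uz)\le gz$ by (5.1). Also $F(d^*)\ge\min_\ell f_\ell(d^*)\ge v$. This gives (2.3). By (2.4) and complementary slackness, all the multipliers used vanish on idle rows, and Lemma 2.3 applies. □

This completes the proofs of the two theorems. The next two examples satisfy all the assumptions of [3] and show that neither convention can simply be dropped.

**Example 5.2** (no rounding). Take one scenario, $X=[0,\frac14]$, $c=-2$ and

$$Q(x)=\min\{y_1+y_2\mid y_1\ge x,\ 2y_2\ge1,\ y\in\{0,1\}^2\}.$$

Then $Q(0)=1$, $Q(x)=2$ for $x>0$, and $\zeta=1$. Without rounding, the cuts $\theta\ge\min_\ell f_\ell(d^1(x))$ are continuous in $x$, so no finite set of them is valid.

If we branch on the first fractional variable, the algorithm does not stop either. At $x^*=0$ the node $y_2\ge1$ is terminal. It contains $(x,1)$, so by (5.1) the right-hand side of the cut is at most $1+x$. At $x^*>0$ the node $y_1\le0$ is terminal. It contains $(0,\frac12)$, so the right-hand side is at most $\frac12$ at $x=0$, for every choice of $\lambda$.

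Hence any finite set of cuts admits the pair $(x,1+x)$ for small $x>0$, and $\underline\zeta\le1-x<\zeta$ in every iteration. The count of trees in [3] overlooks the dependence of $\lambda$ on $x^*$.

**Example 5.3** (no bound in Phase I). Take one scenario, $X=\mathbb R_+$, $q=0$ and the second stage constraints $y_1=x$ and $2y_1-2y_2=1$, each written as two inequalities. There are no integer solutions, so (A3) holds trivially.

In any finite tree for the Phase I problem without the bound, follow the upper branch for $y$-variables and the lower branch for $t$-variables. The terminal node reached contains $y=(x,x-\frac12)$, $t=0$ for all large integers $x$. By (5.1), these $x$ satisfy the resulting feasibility cut, rounded or not. So finitely many cuts never detect that the problem is infeasible.

**Remark 5.4.** Instead of rounding, one may repair the cuts of [3] by taking the supremum over $\lambda\ge0$ at each infeasible node, so that $f_\ell(d)=+\infty$ whenever $u'd+w'b_\ell>0$. Then $F=\min_\ell f_\ell$ is still real-valued and satisfies (2.3). Under (C2), our proof covers this variant if the dual solutions are basic.

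These solutions then come from a finite set of rational vectors, because the dual constraints involve neither $d^*$ nor the values of the bounds. Let $N$ be a common denominator, let $\mathcal U$ be the set of their parts $u$ and $u'$, and fix an integer $L>NM\max_{u\in\mathcal U}ue$. Redefine $\rho(d)$ as the list of the numbers

$$\max\{\lfloor Nud\rfloor,-L\},\quad\max\{\lceil Nud\rceil,-L\},\qquad u\in\mathcal U.$$

A multiplier $u$ used at $d^*$ vanishes on idle rows, so $\lfloor Nud^*\rfloor>-L$. The numbers $Nv$, $Nwb_\ell$ and $Nw'b_\ell$ are integers. Therefore $\rho(d)\ge\rho(d^*)$ carries the inequalities $ud^*+wb_\ell\ge v$ at feasible nodes and $u'd^*+w'b_\ell>0$ at infeasible nodes over to $d$. Thus $F(d)\ge v=F(d^*)$, and $F$ is stable for the new $\rho$. The proof of Theorem 3.2 applies unchanged, since it needs only that $\rho$ is integer-valued and bounded below.

## 6. Concluding remarks

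Under (A1) and (A3), finite convergence follows from the monotonicity of the price functions in the rounded right-hand side. Beyond producing such a function, the solver only has to give no weight to rows that are never active. The length of its runs and its choices of source rows or branching variables play no part. The argument gives no useful estimate of the number of iterations.

One reading of [3, Theorem 4.1] is not covered: unmodified Gomory price functions, obtained without (C2), for right-hand sides that are not bounded below. Assumption (A3) is introduced in [3] to supply the boundedness that Gomory's algorithm needs, but without (C2) it does not bound the Phase I problem. We make no claim about that reading. Whenever the calls of the solver stop, however, Remark 3.4 gives finite convergence there too once the price functions are composed with $\rho$.

## References

[1] R.M. Van Slyke, R.J.-B. Wets, L-shaped linear programs with applications to optimal control and stochastic programming, SIAM J. Appl. Math. 17 (1969) 638–663.

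[2] G. Laporte, F.V. Louveaux, The integer L-shaped method for stochastic integer programs with complete recourse, Oper. Res. Lett. 13 (1993) 133–142.

[3] C.C. Carøe, J. Tind, L-shaped decomposition of two-stage stochastic programs with integer recourse, Math. Programming 83 (1998) 451–464.

[4] L.A. Wolsey, A resource decomposition algorithm for general mathematical programs, Math. Programming Study 14 (1981) 244–257.

[5] G.L. Nemhauser, L.A. Wolsey, Integer and Combinatorial Optimization, Wiley, New York, 1988.

[6] J.N. Hooker, G. Ottosson, Logic-based Benders decomposition, Math. Programming 96 (2003) 33–60.

[7] S. Bolusani, T.K. Ralphs, A framework for generalized Benders' decomposition and its application to multilevel optimization, arXiv:2104.06496, 2021.

[8] O.E. Flippo, A.H.G. Rinnooy Kan, Decomposition in general mathematical programming, Math. Programming 60 (1993) 361–382.

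[9] T.K. Ralphs, A. Hassanzadeh, A generalization of Benders' algorithm for two-stage stochastic optimization problems with mixed integer recourse, COR@L Technical Report 14T-005, Lehigh University, 2014.

[10] L.E. Dickson, Finiteness of the odd perfect and primitive abundant numbers with $n$ distinct prime factors, Amer. J. Math. 35 (1913) 413–422.

[11] R. Schultz, L. Stougie, M.H. van der Vlerk, Solving stochastic programs with integer recourse by enumeration: A framework using Gröbner basis reductions, Math. Programming 83 (1998) 229–252.

[12] S. Ahmed, M. Tawarmalani, N.V. Sahinidis, A finite branch-and-bound algorithm for two-stage stochastic integer programs, Math. Programming 100 (2004) 355–377.

[13] M. Aschenbrenner, R. Hemmecke, Finiteness theorems in stochastic integer programming, Found. Comput. Math. 7 (2007) 183–227.

[14] L.A. Wolsey, Integer programming duality: Price functions and sensitivity analysis, Math. Programming 20 (1981) 173–195.

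[15] R.E. Gomory, An algorithm for integer solutions to linear programs, in: R.L. Graves, P. Wolfe (Eds.), Recent Advances in Mathematical Programming, McGraw-Hill, New York, 1963, pp. 269–302.
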